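# THE OPTIMAL EFFICIENCY OF BLACK-BOX TRANSIENT SIMULATION, WITH AND WITHOUT COUPLING

Claude

*Autonomous unpublished manuscript*

We determine how accurately a transient expectation of a Markov chain can be computed from $c$ calls to a one-step simulator, as $c\to\infty$. The chain may have any transition kernel on a complete separable metric space. The performance measure is a bounded finite-horizon path functional, or a suitably summable series of them, such as a discounted sum of bounded costs. We find the exact local asymptotic minimax variance over all adaptive algorithms, and we construct one estimator that attains it at every kernel. This variance equals the Cramér–Rao bound on countable state spaces, but can exceed it by any factor on continuous ones. If two calls may share their unobserved random numbers, the Cramér–Rao bound becomes attainable, with no continuity assumption. All results are asymptotic and charge only for simulator calls.

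## 1. INTRODUCTION

Let $X=\{X_t:t\ge0\}$ be a Markov chain on a complete separable metric space $S$, with kernel $P$ and fixed initial state $x_0$. Write $X_{0:t}=(X_0,\dots,X_t)$. We study the computation of $\alpha(P)=E_P\beta$, where

$$\beta=\sum_{t\ge1}F_t(X_{0:t}) \tag{1.1}$$

and each $F_t$ is a given bounded measurable function. The kernel is available only through a simulator: a *call* at $x$ returns a fresh draw from $P(x,\cdot)$. The standard cases have $F_s=g_sf(X_s)$ with $f$ bounded.

*Example 1:* The weights $g_s=I(s=t)$ give the transient mean $Ef(X_t)$.

*Example 2:* The weights $g_s=I(s\le t)$ give the expected cost accumulated by time $t$.

*Example 3:* The weights $g_s=\gamma^s$, with $0<\gamma<1$, give the expected discounted cost.

Glynn and Wong [6] computed such quantities by coupling $X$ to a stationary copy. Wong, Glynn, and Iglehart [15] replaced the stationary distribution by an empirical one. Their estimator beats independent replication in Example 1 for large $t$, but their comparison is inconclusive in Example 2. On continuous spaces they also need a smoothed empirical distribution and a coupling supplied by the user. Their work raises two basic questions. How much can be gained by using simulated transitions at times other than those at which they were generated? And is coupling needed to obtain the gain?

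Partial answers are known. For finite chains, Calvin, Glynn, and Nakayama [1] obtain minimum variance unbiased estimators from multiple regeneration sequences, and Cheikhi and Russo [2] compute the gain from pooling trajectories. Kahalé [8] obtains large savings in Example 1 by resimulating late steps more often than early ones. Webber, Aristoff, and Simpson [14] find the best steady-state variance within the class of weighted ensemble methods. For passively observed data, Kallus and Uehara [9,10] derive Cramér–Rao bounds on general spaces and attain them under rate conditions on nuisance estimators. Fan and Glynn [3] treat known dynamics with an unknown noise distribution. None of these results identifies the best constant attainable by arbitrary simulation algorithms on a general state space.

Under a summability condition that is automatic for finite horizons and in Examples 1–3, our contributions are:

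1. an explicit local asymptotic minimax lower bound $\sigma^2$, valid for every kernel and every adaptive algorithm (Theorem 1);
2. one estimator that attains $\sigma^2$ at every kernel, with a central limit theorem and, when $\sigma>0$, confidence intervals (Theorem 2);
3. a proof that coupling pairs of calls by common random numbers lowers the best constant that can be guaranteed from $\sigma^2$ to exactly the Cramér–Rao bound (Theorem 3);
4. the long-horizon behavior of $\sigma$ in Examples 1–3 for uniformly ergodic chains (Proposition 2).

The constant $\sigma$ depends on a statistic of the path that we call its *skeleton*. Informally, an uncoupled algorithm can pool two histories only if simulation can bring them to exactly the same state.

Our estimators establish attainability, and we do not propose them as practical codes. Their setup cost can be exponential in the horizon, and we prove no finite-budget guarantee. Methods that observe or choose the driving noise, such as importance sampling and quasi-Monte Carlo, lie outside the model.

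Section 2 states the results, Section 3 evaluates the constants in examples, and Section 4 contains the proofs.

## 2. DESCRIPTION OF THE ALGORITHM AND MAIN RESULTS

An *algorithm with budget $c$* makes at most $c$ calls and returns a number $\hat\alpha$. Each call may be made at any state, chosen measurably from earlier replies and independent randomization. This covers splitting, regenerative and plug-in methods, fitted control variates, and the discrete-time estimator of [15] with independent coupling. The normalized risk at a kernel $Q$ is

$$\mathcal R_c(\hat\alpha,Q)=c\,E_Q(\hat\alpha-\alpha(Q))^2 .$$

Let $\mathcal N_\epsilon$ be the set of kernels $Q$ such that $Q(x,\cdot)$ is within $\epsilon$ of $P(x,\cdot)$ in total variation for all $x$. Let $\mathcal N'_\epsilon\subset\mathcal N_\epsilon$ consist of the kernels $q(x,y)P(x,dy)$ with $|\log q|\le\epsilon$. Our only assumption is:

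**A1.** There are known constants $b_t\ge0$ with $\sum_t tb_t<\infty$, and some $\epsilon_0>0$, such that $E_QF_t^2\le b_t^2$ for all $t$ and all $Q\in\mathcal N_{\epsilon_0}$.

If $\sum_t t\|F_t\|_\infty<\infty$, then A1 holds for every $P$. Put $\beta_H=\sum_{t\le H}F_t$ and $r(H)=\sum_{t>H}tb_t$. Expectations without a subscript refer to $P$.

A *history* is a finite sequence $\omega=(x_0,\dots,x_s)$. Its last state is $\bar\omega$, and $\omega y$ denotes its extension by $y$. Define

$$A(x)=\{z: P^n(x,\{z\})>0\text{ for some }n\ge0\}.$$

This is a countable set containing $x$.

**DEFINITION 1:** *Cut a history into consecutive nonempty blocks, numbered $0,\dots,k$, and let $y_j$ and $z_j$ be the first and last states of block $j$. The cut is a* parsing *if*

$$z_j\in A(y_j)\quad(0\le j\le k),\qquad z_j\notin A(z_{j-1})\quad(1\le j\le k).$$

*The* skeleton *of the parsing is $(y_0,z_0,\dots,y_k,z_k)$.*

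Repeated simulation from $y_j$ will hit $z_j$ again, and the skeleton forgets the route and duration of this passage. By contrast, a fresh run from $z_{j-1}$ has probability zero of hitting $z_j$.

**PROPOSITION 1:** *Every history has a parsing. Almost surely, each $X_{0:s}$ has exactly one.*

Let $L(\omega)$ be the skeleton of the parsing constructed in the proof. Set

$$V(\omega)=E[\beta\mid X_{0:s}=\omega],\qquad d(\omega,y)=V(\omega y)-V(\omega).$$

Write $\|\cdot\|_x$ and $\mathrm{sd}_x$ for the $L^2$ norm and the standard deviation under $P(x,\cdot)$. For any statistic $J(\omega)$ that determines $\bar\omega$, define

$$\sigma_J=\sup_h\sum_{s\ge0}E\big[h(J(X_{0:s}),X_{s+1})\,d(X_{0:s},X_{s+1})\big], \tag{2.1}$$

where $h$ ranges over measurable functions with $\|h(J(\omega),\cdot)\|_{\bar\omega}\le1$ for all $\omega$. The $s$th term is at most $\sum_{t>s}b_t$ in absolute value, and $\sigma_J$ is a seminorm in $\beta$. Hence

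$$\sigma_J\le r(0),\qquad |\sigma_J(\beta)-\sigma_J(\beta_H)|\le r(H). \tag{2.2}$$

When $\beta=\beta_H$, let $\Omega$ be $X_{0:s}$ with $s$ drawn independently and uniformly from $\{0,\dots,H-1\}$. The Cauchy–Schwarz inequality then evaluates the supremum:

$$\sigma_J=H\,E\|d_J(J(\Omega),\cdot)\|_{\bar\Omega},\qquad d_J(j,y)=E[d(\Omega,y)\mid J(\Omega)=j]. \tag{2.3}$$

The choices $J(\omega)=\bar\omega$, $L(\omega)$, and $\omega$ give, respectively,

$$\sigma_{\rm state}\le\sigma\le\sigma_{\rm hist}.$$

Here $\sigma_{\rm state}^2$ is the Cramér–Rao bound. Indeed, for bounded centered $h$, tilting $P(x,dy)$ by $1+\theta h(x,y)$ gives at most unit Fisher information per call at $\theta=0$, and changes $\alpha$ at the rate displayed in Eq. (2.1). Our first theorem gives the stronger bound $\sigma^2$.

**THEOREM 1:** *Assume* A1. *For every $\epsilon\in(0,\epsilon_0]$,*

$$\liminf_{c\to\infty}\ \inf_{\hat\alpha}\ \sup_{Q\in\mathcal N'_\epsilon}\mathcal R_c(\hat\alpha,Q)\ge\sigma^2,$$

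*where the infimum is over all algorithms with budget $c$, including those designed with knowledge of $P$.*

We now describe an estimator that attains this bound. Fix nested finite Borel partitions $\mathcal P_1,\mathcal P_2,\dots$ that separate the points of $S$, and hence generate its Borel sets. Let $\mathcal V_H$ be the countable class of rational-valued functions of histories with at most $H$ steps that depend only on the sequence of $\mathcal P_M$-cells visited, for some $M$.

The basic unit is a two-stage *routine*. Its parameters are integers $H\ge1$, $m\ge H$, and $j\ge2$, and a function $v$ that serves as a guess for $V$. We require $v$ to equal $\beta_H$ on histories with $H$ steps, and to agree with a member of $\mathcal V_H$ on shorter ones.

**Stage 1.** Make $m$ calls at $x_0$ and store the replies as a stack of $m$ cards. Do the same at each new state that appears, until every state within $H-1$ moves of $x_0$ has a stack. A state receives only one stack, however and whenever it is reached.

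Consider a *walker* that starts at $x_0$ and moves by choosing uniformly among the cards at its current state that it has not yet used. For each history $\omega$ with fewer than $H$ steps, compute the probability $W(\omega)$, given the stacks, that the walker's path begins with $\omega$. Because the walker never reuses a card, its unconditional law is that of the simulated chain. Thus, for every kernel $Q$ and bounded $\varphi$,

$$E_Q\sum_\omega W(\omega)\varphi(\omega)=\sum_{s<H}E_Q\varphi(X_{0:s}). \tag{2.4}$$

**Stage 2.** Let $x^1,\dots,x^I$ be the distinct last states of histories with positive weight. One call at $x^i$, with reply $Y$, yields a sample of

$$\Phi_i=\sum_{\bar\omega=x^i}W(\omega)v(\omega Y).$$

Compute the standard deviation $\hat s_i$ of $j$ such samples. Then let $\bar\Phi_i$ be the mean of $\lceil j^2(\hat s_i+1/(mI))\rceil$ fresh samples. Return

$$Z=v(x_0)-\sum_\omega W(\omega)v(\omega)+\sum_i\bar\Phi_i. \tag{2.5}$$

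By Eq. (2.4) and telescoping, $E_QZ=E_Q\beta_H$ for every $Q$. Both $Z$ and the number $K$ of calls have known deterministic bounds. The stack representation is familiar from Propp and Wilson [11], the telescoping is a martingale control variate [7], and Stage 2 is Neyman allocation.

The estimator $\alpha(c)$ selects a routine by trial runs. Rescale $\beta$ so that $r(0)\le1/2$. Enumerate the routines, write $r_i=r(H_i)$, and set

$$R_i(Q)=\frac{E_QK_i\cdot\mathrm{var}_QZ_i}{1-r_i}+7r_i. \tag{2.6}$$

a. Run $\lceil\sqrt c\,\rceil$ trials of each routine $i\le\log c$ whose bounds on $K_i$ and $|Z_i|$ are at most $\log c$. Select the one that minimizes the sample version of $R_i$. Let $H$ be its horizon, $\hat K$ its mean number of calls, and $s^2(c)$ the product of $\hat K$ and its sample variance.

b. Average $n=\lfloor(1-r(H))(c-c^{9/10})/\hat K\rfloor$ fresh runs of that routine.

c. For each $t>H$, add the average of $F_t$ over $\lfloor cb_t\rfloor$ fresh paths. Empty averages are zero.

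Clip the result to $[-1,1]$. Return $0$ if no routine is eligible or the budget runs out.

**THEOREM 2:** *The estimator $\alpha(c)$ uses no knowledge of $P$ beyond $(b_t)$. For every $P$ satisfying* A1,

$$\lim_{\epsilon\downarrow0}\ \limsup_{c\to\infty}\ \sup_{Q\in\mathcal N_\epsilon}\mathcal R_c(\alpha(c),Q)=\sigma^2 .$$

*Under $P$, moreover, $\sqrt c\,(\alpha(c)-\alpha(P))\Rightarrow\sigma N(0,1)$ and $s(c)\to\sigma$ in probability.*

When $\sigma>0$, the usual normal interval $\alpha(c)\pm z\,s(c)/\sqrt c$ therefore has asymptotically correct coverage. The same constant governs the work-normalized variance criterion of [5], and the risk at a generic fixed kernel.

**COROLLARY 1:** *Suppose $\beta=\beta_H$.*

*(a) Among all procedures that make a bounded number $K$ of calls and return a bounded $Z$ that is unbiased at every kernel, the infimum of $EK\cdot\mathrm{var}\,Z$ is $\sigma^2$.*

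*(b) For any sequence of algorithms, the kernels $P$ with $\limsup_c\mathcal R_c(\hat\alpha_c,P)<\sigma^2(P)$ form a meager set in the uniform total variation metric.*

We turn to coupling. A *program* for $P$ consists of a seed distribution on a standard Borel space and a measurable map $\phi$ such that $\phi(x,U)$ has law $P(x,\cdot)$ when $U$ is a random seed. A *paired call* at $(x,x')$ returns $(\phi(x,U),\phi(x',U))$ for one fresh, unobserved seed. It counts as two calls. Two programs are *$\epsilon$-close* if the laws of their replies to every paired call are within $\epsilon$ in total variation.

**THEOREM 3:** *Assume* A1, *and allow paired calls as well as single calls.*

*(a) There is an estimator $\alpha'(c)$, using no knowledge of the program beyond $(b_t)$, such that for every program $\phi$ for $P$,*

$$\lim_{\epsilon\downarrow0}\ \limsup_{c\to\infty}\ \sup_{\phi'\ \epsilon\text{-close to }\phi}\mathcal R_c(\alpha'(c),\phi')\le\sigma_{\rm state}^2 .$$

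*(b) For every $\eta>0$ there is a program $\phi$ for $P$ such that, for every $\epsilon\in(0,\epsilon_0]$,*

$$\liminf_{c\to\infty}\ \inf_{\hat\alpha}\ \sup_{\phi'\ \epsilon\text{-close to }\phi}\mathcal R_c(\hat\alpha,\phi')\ge\sigma_{\rm state}^2-\eta .$$

Thus $\sigma^2-\sigma_{\rm state}^2$ is exactly the saving that this form of coupling guarantees, however the simulator is programmed.

## 3. WORKED EXAMPLES

For $\beta=\sum_tg_tf(X_t)$, put $V_s=\sum_{t\ge s}g_tP^{t-s}f$. If $\omega$ has $s$ steps, then $d(\omega,y)=V_{s+1}(y)-PV_{s+1}(\bar\omega)$. The formulas below follow from Eq. (2.1).

*Countable chains.* Almost surely there is one block, so

$$\sigma=\sigma_{\rm state}=\sum_x\mathrm{sd}_x\Big(\sum_sP^s(x_0,\{x\})V_{s+1}\Big).$$

*Chains without atoms.* If every $P(x,\cdot)$ is atomless, then $A(x)=\{x\}$ and the skeleton is the whole history. Hence

$$\sigma=\sigma_{\rm hist}=\sum_sE\,\mathrm{sd}_{X_s}(V_{s+1}).$$

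*Waiting times.* Let $X_{t+1}=(X_t+\xi_{t+1})^+$ with $x_0=0$, where the i.i.d. increments are atomless and negative with positive probability. Then $A(x)=\{x,0\}$, and the skeleton is the path since the last visit to $0$. If $T_0$ is the first return time to $0$,

$$\sigma=\sum_{k\ge0}E\Big[\mathrm{sd}_{X_k}\Big(\sum_{n\ge0}\Pr(X_n=0)\,V_{n+k+1}\Big);\,T_0>k\Big].$$

*Last-in-first-out storage.* Suppose the state is an initially empty list. Each step either appends an item of atomless random size or removes the last item, if any, and both moves have positive probability. Then $A(x)$ is the set of prefixes of $x$, and the state determines the skeleton. So $\sigma=\sigma_{\rm state}$, although the state space is continuous.

We next return to the comparisons made in [15]. In these limits the budget tends to infinity before the horizon does.

**PROPOSITION 2:** *Let $P$ be uniformly ergodic with stationary law $\pi$, and let $f$ be bounded. Put $\hat f=\sum_{j\ge0}(P^jf-\pi f)$ and $\bar\sigma=\int\mathrm{sd}_x(\hat f)\,\pi(dx)$.*

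*(a) In Example 1, as $t\to\infty$, $\sigma_{\rm state}\to\bar\sigma$ and $\sigma_{\rm hist}\to\sum_j\int\mathrm{sd}_x(P^jf)\,\pi(dx)<\infty$. In particular, $\sigma$ stays bounded.*

*(b) In Example 2, $\sigma/t\to\bar\sigma$ as $t\to\infty$. In Example 3, $(1-\gamma)\sigma\to\bar\sigma$ as $\gamma\uparrow1$. Both limits also hold for $\sigma_{\rm state}$.*

In Example 2, independent replication has variance constant $t^2\int\mathrm{sd}_x(\hat f)^2\pi(dx)+o(t^2)$. When $\bar\sigma>0$, the best limiting improvement factor is therefore $\int\mathrm{sd}_x(\hat f)^2\pi(dx)/\bar\sigma^2$. This is the factor found in [14] for weighted ensemble methods. In particular, no algorithm covered by Theorem 1 avoids the $t^2$ growth observed in [15].

In Example 1, coupling can be worth an arbitrarily large factor. Take a random walk on the circle whose step $\xi$ has a symmetric density bounded away from zero, with $E\cos\xi=-a$ and $0<a<1$. For $f=\cos$ we have $P^jf=(-a)^jf$, so

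$$\frac{\sigma^2}{\sigma_{\rm state}^2}\to\Big(\frac{1+a}{1-a}\Big)^2\qquad(t\to\infty).$$

For path functionals the factor can be infinite. If every $P(x,\cdot)$ is uniform on $[-1,1]$ and $\beta=\mathrm{sgn}(X_1X_2X_3)$, then $\sigma=1$ and $\sigma_{\rm state}=0$.

## 4. PROOFS

The map $(x,z)\mapsto P^n(x,\{z\})$ is measurable. Sums over $A(x)$ are measurable too, since they can be written as integrals against $\sum_n2^{-n}P^n(x,dz)$. By the Chapman–Kolmogorov equations,

$$z\notin A(x)\quad\Longrightarrow\quad P^n(x,\{y:z\in A(y)\})=0\ \text{ for all }n. \tag{4.1}$$

Throughout, the sets $A(x)$ refer to $P$, even when another kernel is being simulated.

**PROOF OF PROPOSITION 1:** Start the last block of $(x_0,\dots,x_s)$ at the least $r$ with $x_s\in A(x_r)$, and treat $(x_0,\dots,x_{r-1})$ in the same way. This gives a parsing.

Now fix $i<s$. Given $X_{0:i+1}$, the set $A(X_i)\setminus A(X_{i+1})$ is countable, and $X_s$ equals each of its points with probability zero. Hence, almost surely, for every $s$,

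$$\{i\le s:X_s\in A(X_i)\}=\{r,r+1,\dots,s\}\quad\text{for some }r. \tag{4.2}$$

The last block of any parsing must start at this $r$. Uniqueness follows by induction. ■

**LEMMA 1:** *Step* c *of the estimator uses at most $r(H)c$ calls. For $Q\in\mathcal N_{\epsilon_0}$, it estimates $E_Q(\beta-\beta_H)$ with mean square error at most $6r(H)/c$.*

**PROOF:** Write $r=r(H)$, which we may assume positive. The cost is at most $\sum_{t>H}tcb_t=rc$. The variance is at most $\sum_{t>H}2b_t/c\le2r/c$. The absolute bias is at most the sum of $b_t$ over those $t>H$ with $b_t<1/c$. The terms with $t\le\sqrt{rc}$ and those with $t>\sqrt{rc}$ each contribute at most $\sqrt{r/c}$. ■

**PROOF OF THEOREM 1:** Subtracting the estimate of Lemma 1 turns an algorithm for $\beta$ into one for $\beta_H$ with budget $(1+r(H))c$. If the theorem holds for $\beta_H$, the square root of the limit inferior for $\beta$ is thus at least

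$$\frac{\sigma(\beta_H)}{\sqrt{1+r(H)}}-\sqrt{6r(H)}. \tag{4.3}$$

This tends to $\sigma$ by Eq. (2.2). We may therefore assume that $\beta=\beta_H$ and $\sigma>0$, that $|\hat\alpha|\le\|\beta\|_\infty$, and that exactly $c$ calls are made.

We construct Markov kernels that behave as if their transitions could depend on the skeleton. They do so by hiding information about the past in the fine digits of the state. Rapidly oscillating random perturbations are a classical source of lower bounds; see Ritov and Bickel [12] and Robins et al. [13]. Here they must relay a signal through several transitions and withstand adaptive calls.

*Step 1: A finite description of the skeleton.* Fix $\eta>0$. For an integer $M$, let $A_M(y)$ be the set of $z$ with $P^n(y,\{z\})\ge1/M$ for some $n\le M$. It has at most $M(M+1)$ points and increases to $A(y)$.

Let $\kappa(y,z)$ be the pair of $\mathcal P_M$-cells containing $y$ and $z$. Call such pairs *letters*, and let $\mathcal T$ be the finite set of words with between $1$ and $H$ letters. The word of a skeleton $\ell$ is

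$$\tau(\ell)=\kappa(y_0,z_0)\cdots\kappa(y_k,z_k).$$

Call $\ell$ *good* if $z_j\in A_M(y_j)$ for all $j$.

Put $J_M(\omega)=(\tau(L(\omega)),\bar\omega)$. Choose a bounded version of $d_{J_M}((\tau,x),\cdot)$ that has mean zero under $P(x,\cdot)$ for every $(\tau,x)$, and set

$$h_\tau(x,y)=\frac{d_{J_M}((\tau,x),y)}{\|d_{J_M}((\tau,x),\cdot)\|_x+\eta}.$$

Each $h_\tau(x,\cdot)$ has mean zero and norm at most one, and $h_\tau$ is bounded. With $L_s=L(X_{0:s})$, define

$$\sigma'=\sum_{s<H}E\big[I(L_s\text{ good})\,h_{\tau(L_s)}(X_s,X_{s+1})\,\beta\big]
=H\,E\Big[I(L(\Omega)\text{ good})\frac{\langle d_{J_M},d_L\rangle_{\bar\Omega}}{\|d_{J_M}\|_{\bar\Omega}+\eta}\Big].$$

Let $Y$ be the state following $\Omega$. Then $d_J(J(\Omega),Y)=E[d(\Omega,Y)\mid J(\Omega),Y]$. The $\sigma$-fields generated by $J_M$ increase to the one generated by $L$, so $d_{J_M}\to d_L$ in $L^2$ by martingale convergence. Also, every skeleton is good for large $M$. Hence $\sigma'$ tends to $HE[\|d_L\|^2/(\|d_L\|+\eta)]\ge\sigma-H\eta$. Fix $M$ so that

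$$\sigma'\ge\sigma-(H+1)\eta. \tag{4.4}$$

*Step 2: Kernels with hidden marks.* Let $\delta\in(0,1)$ be small, and put $\psi(t)=\delta\tanh(\delta t)$. A *mark* is a vector $\mathbf a\in\mathbb R^{\mathcal T}$. Let $\rho(\mathbf a)=\prod_\tau\frac12e^{-|a_\tau|}$. For a letter $\kappa$, let $\Psi_\kappa(\mathbf a)$ have coordinate $\psi(a_\tau)$ at the word $\tau\kappa$ whenever $1\le|\tau|<H$, and zero at all other words. Define

$$B(x,y)=A_M(y)\setminus\big(A(x)\cup A(x_0)\big),\qquad
e(\mathbf a,x,y)=1+\sum_\tau\delta^{2H-2|\tau|}\psi(a_\tau)h_\tau(x,y).$$

For an assignment of marks $\xi:S\to\mathbb R^{\mathcal T}$, put

$$q_\xi(x,y)=e(\xi(x),x,y)\prod_{z\in B(x,y)}\frac{\rho\big(\xi(z)-\Psi_{\kappa(y,z)}(\xi(x))\big)}{\rho(\xi(z))}.$$

For small $\delta$, both $|e-1|$ and $|\log q_\xi|$ are at most $C\delta$, where $C$ does not depend on $\delta$ or $\xi$. When $\xi$ is measurable, define

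$$Q_\xi(x,dy)=\frac{q_\xi(x,y)}{\bar q_\xi(x)}P(x,dy),\qquad \bar q_\xi(x)=\int q_\xi(x,y)P(x,dy).$$

We take $2C\delta\le\epsilon$, so that $Q_\xi\in\mathcal N'_\epsilon$.

The marks on $A(x_0)$ are determined by a parameter $\theta\in\Theta=[-\delta^{2H},\delta^{2H}]$. For $z\in A_M(x_0)$, the coordinate of $\xi(z)$ at the one-letter word $\kappa(x_0,z)$ is $\theta\delta^{-2H}$. All other coordinates of marks on $A(x_0)$ are zero. Marks outside $A(x_0)$ will be random.

*Step 3: Independent marks.* Let $\mathbf t=((u_i,w_i))_i$ be a finite transcript of calls $u_i$ and replies $w_i$. Its *support* is the finite set

$$\bigcup_i\big(\{u_i\}\cup B(u_i,w_i)\big)\setminus A(x_0).$$

Give the support points independent marks with density $\rho$, and set

$$\mathcal L_\theta(\mathbf t)=E_\xi\prod_iq_\xi(u_i,w_i).$$

By Eq. (4.1), $P(x,\{y:z\in B(x,y)\})=0$ for all fixed $x$ and $z$. So for any algorithm run under $P$, almost surely, each $B(u_i,w_i)$ avoids $u_1,\dots,u_i$ and all earlier sets $B(u_l,w_l)$. Call its points the *children* of $u_i$. A point has at most one parent, and a child first enters the support when it is born.

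In the integral defining $\mathcal L_\theta$, substitute

$$\xi(z)=\zeta(z)+\Psi_{\kappa(w_i,z)}(\xi(u_i))\qquad(z\in B(u_i,w_i)), \tag{4.5}$$

and $\xi(z)=\zeta(z)$ at the other support points. This substitution is triangular with unit Jacobian. It gives

$$\mathcal L_\theta=E_\zeta\,p_\theta,\qquad p_\theta=\prod_ie_i,\qquad e_i=e(\xi(u_i),u_i,w_i),$$

where the $\zeta(z)$ are independent with density $\rho$.

We may draw one i.i.d. sequence $\zeta$ in advance and assign its terms to support points in order of appearance, breaking ties by a fixed Borel ordering. Given $\zeta$, the mark $\xi(u_i)$ is determined before $w_i$ is drawn, and $e_i$ integrates to one against $P(u_i,dw_i)$. Thus $p_\theta$ is a probability density relative to the joint law of $\zeta$ and an independent run under $P$. In particular, $E\mathcal L_\theta=1$.

To differentiate $p_\theta$, assign words to points. A point $z\in A_M(x_0)$ has the word $\kappa(x_0,z)$. If $u_i$ has a word $\tau$ with $|\tau|<H$, a child $z\in B(u_i,w_i)$ has the word $\tau\kappa(w_i,z)$. No other point has a word.

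By induction in Eq. (4.5), the mark of a point without a word does not depend on $\theta$. If $z$ has the word $\tau$, then only coordinate $\tau$ of its mark depends on $\theta$, and

$$\partial_\theta\psi(\xi_\tau(z))=\delta^{2|\tau|-2H}\chi(z).$$

Here $\chi(z)\in[0,1]$ is a product of $|\tau|$ factors $\mathrm{sech}^2(\delta a)$, each $a$ being a coordinate of the mark of $z$ or of an ancestor. Therefore

$$\partial_\theta e_i=\begin{cases}\chi(u_i)\,h_\tau(u_i,w_i)&\text{if }u_i\text{ has the word }\tau,\\0&\text{if }u_i\text{ has no word.}\end{cases} \tag{4.6}$$

Under $p_\theta$, the terms $\partial_\theta e_i/e_i$ are martingale differences with conditional variance at most $1/(1-C\delta)$. So the Fisher information of $p_\theta$ satisfies

$$\mathcal I(\theta)\le c/(1-C\delta). \tag{4.7}$$

*Step 4: Approximation by Markov kernels.* Let $\xi^n$ be constant on each set $D\setminus A(x_0)$, $D\in\mathcal P_n$, with independent values of density $\rho$. This assignment is measurable. For a fixed transcript, $\mathcal P_n$ eventually separates the support, and then $E\prod_iq_{\xi^n}(u_i,w_i)=\mathcal L_\theta(\mathbf t)$.

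Apply this to one call at $x$, and to two calls at $x$. Since $E\mathcal L_\theta=1$, bounded convergence shows that the first two moments of $\bar q_{\xi^n}(x)$ tend to one. Hence $\bar q_{\xi^n}(x)\to1$ in $L^2$ for every $x$. It follows that, for every transcript,

$$E\prod_i\frac{q_{\xi^n}(u_i,w_i)}{\bar q_{\xi^n}(u_i)}\to\mathcal L_\theta(\mathbf t). \tag{4.8}$$

For a fixed number of calls, these products are uniformly bounded.

Regard a path $X_{0:H}$ as the transcript $((X_s,X_{s+1}))_{s<H}$, and put $a(\theta)=E[\beta\mathcal L_\theta]$. By Eq. (4.8), $E\alpha(Q_{\xi^n})\to a(\theta)$. The support of a path lies in $\bigcup_sA(X_s)\setminus A(x_0)$. By Eq. (4.1), two independent paths therefore have disjoint supports almost surely, and $\mathcal L_\theta$ factors over them. Applying Eq. (4.8) to the pair gives $E\alpha(Q_{\xi^n})^2\to a(\theta)^2$. So $\alpha(Q_{\xi^n})\to a(\theta)$ in $L^2$.

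Now fix $c$ and an algorithm. Average its mean square error over $Q_{\xi^n}$ and let $n\to\infty$. For each $\theta\in\Theta$ we obtain

$$\sup_{Q\in\mathcal N'_\epsilon}E_Q(\hat\alpha-\alpha(Q))^2\ge E\big[(\hat\alpha-a(\theta))^2p_\theta\big]. \tag{4.9}$$

*Step 5: The derivative of $a$.* We claim that, in the transcript of almost every path and for each $s<H$, the point $X_s$ has a word exactly when $L_s$ is good, and that its word is then $\tau(L_s)$.

Let $r$ be as in Eq. (4.2). If $r=0$, then $X_s\in A(x_0)$ and the claim is immediate. If $r\ge1$, then $X_s\notin A(x_0)$. By Step 3, $X_s$ cannot be born at or after a call at $X_s$. By Eq. (4.2), it can therefore be born only in the transition $(X_{r-1},X_r)$, and this happens exactly when $X_s\in A_M(X_r)$. Since $L_s=(L_{r-1},X_r,X_s)$, the claim follows by induction.

For a path transcript,

$$a'(\theta)=E\Big[\beta\sum_s\partial_\theta e_s\prod_{i\ne s}e_i\Big].$$

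All mark coordinates are bounded by $1+\max_z\|\zeta(z)\|_\infty$, where the maximum is over a bounded number of points. So, as $\delta\to0$, each $e_i$ and each $\chi$ tends to one, uniformly in $\theta$. By Eq. (4.6), the claim, and bounded convergence,

$$\sup_{\theta\in\Theta}|a'(\theta)-\sigma'|\to0\qquad(\delta\to0). \tag{4.10}$$

Choose a smooth prior density $\lambda$ on $\Theta$ that vanishes at the endpoints and has $\int\lambda'^2/\lambda<\infty$. The densities $p_\theta$ are continuously differentiable in $\theta$, with bounded derivatives, and are bounded away from zero. The van Trees inequality [4] thus gives

$$\int E\big[(\hat\alpha-a(\theta))^2p_\theta\big]\lambda(\theta)\,d\theta\ge\frac{(\int a'\lambda)^2}{\int\mathcal I\lambda+\int\lambda'^2/\lambda}.$$

By Eqs. (4.7) and (4.9), the limit inferior in the theorem is at least $(1-C\delta)(\int a'\lambda)^2$. Let $\delta\to0$ and then $\eta\to0$, using Eqs. (4.10) and (4.4). ■

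In the next two lemmas, $\beta=\beta_H$. Let $s_i$ be the standard deviation of $\Phi_i$, given Stage 1, when $v=V$. Let $c_i$ be the cost of sampling $\Phi_i$. This is one here, and at most two in the proof of Theorem 3. Put

$$\varsigma=E\sum_ic_is_i .$$

**LEMMA 2:** *For the routine of Section 2, $\limsup_{m\to\infty}\varsigma\le\sigma$.*

**PROOF:** For the analysis, continue dealing stacks out to distance $2H$. Let $\hat P(x,\cdot)$ be the empirical distribution of the stack at $x$. A card that is certain to be dealt may be drawn ahead of its turn without changing the law of the stacks. We may therefore generate each card when it is first examined.

Let $\ell$ be a skeleton with $k+1$ blocks, and let $Q$ be $P$ or $\hat P$. Define a finite measure on histories by

$$\Gamma^Q_\ell\varphi=\sum_{n_0+\dots+n_k+k<H}E\big[\varphi(\omega^0\cdots\omega^k);\ \bar\omega^j=z_j\text{ for all }j\big].$$

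Here the $\omega^j$ are independent $Q$-paths with $n_j\ge0$ steps from $y_j$, and the stacks are held fixed. Let $\Lambda$ be the measure on skeletons obtained by summing over $k$ and $z_0\in A(x_0)$, and then successively integrating $y_j$ against $P(z_{j-1},\cdot)$ and summing $z_j$ over $A(y_j)\setminus A(z_{j-1})$. Uniqueness of the parsing and the Markov property give

$$H\Pr(L(\Omega)\in d\ell,\ \Omega\in d\omega)=\Lambda(d\ell)\,\Gamma^P_\ell(d\omega).$$

Writing $L=L(\Omega)$, we conclude that, almost surely,

$$\Gamma^P_L1>0,\qquad d_L(L,y)=\Gamma^P_Ld(\cdot,y)\big/\Gamma^P_L1. \tag{4.11}$$

Now take $\Omega$ from the walker's path, which has the correct law for every $m$. We claim that, for bounded $\varphi$,

$$E\big[(\Gamma^{\hat P}_L\varphi-\Gamma^P_L\varphi)^2\mid\Omega\big]\le C_H\|\varphi\|_\infty^2/m. \tag{4.12}$$

It suffices to treat one term $(n_0,\dots,n_k)$. Its first two moments are expectations over one or two families of $\hat P$-paths that are independent given the stacks. These paths have at most $2H$ steps in all. Each step selects a previously examined card with probability at most $3H/m$, and otherwise yields a fresh draw from $P$. Given $\Omega$, their joint law is thus within $6H^2/m$ in total variation of that of independent $P$-paths. This proves Eq. (4.12).

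Apply Eq. (4.12) to $\varphi=1$ and to $\varphi=d(\cdot,y)$, and integrate over $P(\bar\Omega,dy)$. The ratio below is bounded by $\|d\|_\infty$, so Eqs. (2.3) and (4.11) give

$$H\,E\Big[\|\Gamma^{\hat P}_Ld\|_{\bar\Omega}\big/\Gamma^{\hat P}_L1\Big]\to\sigma. \tag{4.13}$$

It remains to compare this quantity with $\varsigma$. To any path, attach a unit mass at $(\ell,\omega)$ for each initial segment $\omega$ with fewer than $H$ steps and each parsing of $\omega$, where $\ell$ is the skeleton of that parsing. The total mass is at most $H2^H$. Let $\nu$ and $\hat\nu$ be the expectations of this measure, given the stacks, for the walker and for the $\hat P$-chain. The two paths can be coupled to agree except with probability $H^2/m$. Hence $|\nu-\hat\nu|\le C_H/m$, where $|\cdot|$ denotes total absolute mass.

Let $\nu_\ell$ and $\hat\nu_\ell$ be the restrictions to skeleton $\ell$. By Proposition 1, $\nu_\ell$ is almost surely $W$ restricted to $\{L=\ell\}$. By the Markov property, $\hat\nu_\ell$ is a multiple of $\Gamma^{\hat P}_\ell$, and it is nonzero whenever $\nu_\ell$ is. Also,

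$$\Big|\nu_\ell-\frac{|\nu_\ell|}{|\hat\nu_\ell|}\hat\nu_\ell\Big|\le2|\nu_\ell-\hat\nu_\ell|.$$

Since $s_i=\|\sum_{\bar\omega=x^i}W(\omega)d(\omega,\cdot)\|_{x^i}$, the triangle inequality yields

$$\sum_is_i\le\sum_\ell\|\nu_\ell d\|\le\sum_\ell|\nu_\ell|\,\frac{\|\Gamma^{\hat P}_\ell d\|}{\Gamma^{\hat P}_\ell1}+2\|d\|_\infty|\nu-\hat\nu|.$$

The sums run over $\ell$ with $\nu_\ell\ne0$, and each norm is taken at the last state of $\ell$. The expectation of the last sum is the left side of Eq. (4.13). ■

**LEMMA 3:** *For a fixed first stage, $\inf_{j,v}EK\cdot\mathrm{var}\,Z\le(\varsigma+2/m)^2$.*

**PROOF:** For each $j$, choose an admissible $v$, bounded by $\|\beta\|_\infty+1$, with

$$\sum_{s\le H}E(v-V)^2(X_{0:s})\le j^{-4}.$$

Write $Pv(\omega)=\int v(\omega y)P(\bar\omega,dy)$. Given Stage 1 and the $\hat s_i$, the mean of $Z$ is $v(x_0)+\sum_\omega W(\omega)(Pv-v)(\omega)$. We have $PV=V$ and $\sum W=H$. By the Cauchy–Schwarz inequality and Eq. (2.4), this conditional mean has variance at most $4Hj^{-4}$.

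Let $s_i(v)$ be the conditional standard deviation of $\Phi_i$ for this $v$. As $j\to\infty$,

$$E\sum_i|s_i(v)-s_i|\le H\,E\|(v-V)(\Omega\,\cdot)\|_{\bar\Omega}\to0.$$

The $\Phi_i$ and their number $I$ are bounded, so $\hat s_i\to s_i$ in probability. Bounded convergence now gives

$$\lim_j j^2\,\mathrm{var}\,Z=E\sum_i\frac{s_i^2}{s_i+1/(mI)}\le\varsigma,\qquad \lim_j\frac{EK}{j^2}\le\varsigma+\frac2m.\qquad ■$$

**PROOF OF COROLLARY 1:** Lemmas 2 and 3 show that the infimum in (a) is at most $\sigma^2$. Conversely, take any procedure as in (a). Because $K$ and $Z$ are bounded, $E_QK$ and $\mathrm{var}_QZ$ are continuous in $Q$. Fix $\eta>0$ and average $\lfloor c/(EK+\eta)\rfloor$ runs, returning $0$ if the budget runs out. On a sufficiently small $\mathcal N_\epsilon$, that event has uniformly exponentially small probability. Theorem 1, with $\epsilon\downarrow0$, gives $(EK+\eta)\,\mathrm{var}\,Z\ge\sigma^2$. This proves (a).

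By (a), $\sigma^2(\cdot)$ is an infimum of continuous functions, so it is upper semicontinuous. Each $\mathcal R_c(\hat\alpha_c,\cdot)$ is lower semicontinuous, as one sees by truncating the loss. Hence the sets

$$\{Q:\mathcal R_c(\hat\alpha_c,Q)\le\sigma^2(Q)-1/k\text{ for all }c\ge n\}$$

are closed. By Theorem 1 and upper semicontinuity, none has an interior point. Their union over $k$ and $n$ is the set in (b). ■

**PROOF OF THEOREM 2:** Lemmas 2 and 3 and Eq. (2.2) give $\inf_iR_i(P)\le\sigma^2$. Corollary 1(a), Eq. (2.2), and $r(0)\le1/2$ give $EK_i\cdot\mathrm{var}\,Z_i\ge\sigma^2-r_i$. Therefore

$$R_i(P)\ge\sigma^2+6r_i. \tag{4.14}$$

By Hoeffding's inequality, all trial estimates of $E_QK_i$ and $\mathrm{var}_QZ_i$ are accurate to within $c^{-1/8}$, except with probability $o(1/c)$ uniformly in $Q$. Condition on accurate trials. The selected index $\hat\imath$ then satisfies $R_{\hat\imath}(Q)\le R_i(Q)+o(1)$ for each fixed $i$, uniformly in $Q$.

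Since $\hat K\ge1$, the expected cost of step b is at most $(1-r_{\hat\imath})c-c^{9/10}/2+c^{7/8}$. Step a costs $O(\sqrt c\log^2c)$, and step c costs at most $r_{\hat\imath}c$. By Hoeffding's inequality again, the budget runs out with probability $o(1/c)$.

Clipping cannot increase the error, and it makes both exceptional events negligible. By Lemma 1, the conditional normalized risk is at most

$$\frac{c\,\mathrm{var}_QZ_{\hat\imath}}{n}+6r_{\hat\imath}+o(1)\le(1+o(1))R_{\hat\imath}(Q)+o(1).$$

Thus $\limsup_c\sup_{\mathcal N_\epsilon}\mathcal R_c\le\sup_{\mathcal N_\epsilon}R_i$ for every $i$. Let $\epsilon\downarrow0$, use the continuity of $R_i$, and take the infimum over $i$. Together with Theorem 1, this proves the first assertion.

Under $P$, Eq. (4.14) now forces $R_{\hat\imath}(P)\to\sigma^2$ and $r_{\hat\imath}\to0$ in probability. So $s^2(c)$ and $c\,\mathrm{var}\,Z_{\hat\imath}/n$ both tend to $\sigma^2$, and the error of step c is $o(c^{-1/2})$ in probability. Given the trials, $\sqrt c$ times the error of step b is a sum of independent centered terms of size $O(c^{-1/2}\log^2c)$. The Lindeberg–Feller theorem completes the proof. ■

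**PROOF OF THEOREM 3:** (a) We define a new countable family of routines and select among them as before. The upper bound in the proof of Theorem 2 used only boundedness, unbiasedness, and the value of $\inf_iR_i$. It therefore suffices to take $\beta=\beta_H$ and show that $\inf EK\cdot\mathrm{var}\,Z\le\sigma_{\rm state}^2$.

The new routines have two extra parameters: an integer $n$, and a function $v'\in\mathcal V_H$ that depends, say, on $\mathcal P_M$-cells. In Stage 1, simulate $m$ independent paths, and give weight $1/m$ to each of their initial segments with fewer than $H$ steps. Then Eq. (2.4) holds. Separately, simulate $m$ independent copies of $\bar\Omega$. For $D\in\mathcal P_n$, let $x_D$ be the first copy that falls in $D$, or $x_0$ if there is none.

In Stage 2, the $\Phi_i$ are of two kinds:

- For each cell $D$, use $\sum_{\bar\omega\in D}W(\omega)v'(\omega Y)$, where $Y$ is the reply to a call at $x_D$.
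- For each history $\omega$ with positive weight, use $W(\omega)\big(v(\omega Y)-v'(\omega Y')\big)$. Here $(Y,Y')$ is the reply to a paired call at $(\bar\omega,x_D)$, and $D$ is the cell containing $\bar\omega$.

The means of the $v'$ terms cancel. Hence Eq. (2.5) remains unbiased for every program, and the proof of Lemma 3 applies unchanged.

Let $D$ now be the $\mathcal P_n$-cell of $\bar\Omega$. Let $X'$ be a copy of $\bar\Omega$ that lies in $D$ and is conditionally independent of $\Omega$ given $D$. Define

$$v'_D(y)=E[v'(\Omega y)\mid D],\qquad \eta=E\|(V-v')(\Omega\,\cdot)\|_{\bar\Omega}.$$

Let $p_n$ be the probability that $\phi(\bar\Omega,U)$ and $\phi(X',U)$ lie in different $\mathcal P_M$-cells, for an independent seed $U$.

As $m\to\infty$, the law of $x_D$ tends in total variation to the conditional law of $\bar\Omega$ in $D$, for each cell of positive probability. Applying the law of large numbers to the first kind of term, and the triangle inequality to the second, gives

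$$\limsup_{m\to\infty}\varsigma\le H\,E\,\mathrm{sd}_{\bar\Omega}(v'_D)+2H\big(\eta+2\|v'\|_\infty\sqrt{p_n}\big).$$

Now let $n\to\infty$. The function $v'_D$ is constant on each of the finitely many $\mathcal P_M$-cells. By martingale convergence, the first term tends to

$$H\,E\,\mathrm{sd}_{\bar\Omega}\big(E[v'(\Omega\,\cdot)\mid\bar\Omega]\big)\le\sigma_{\rm state}+H\eta .$$

For any Borel set $G$, martingale convergence also gives

$$\Pr(\bar\Omega\in G,\,X'\notin G)=E\big[\Pr(\bar\Omega\in G\mid D)\Pr(\bar\Omega\notin G\mid D)\big]\to0 .$$

Apply this, for each fixed seed, to the preimages of the $\mathcal P_M$-cells under $\phi(\cdot,U)$. Bounded convergence yields $p_n\to0$. Since $v'$ can be chosen to make $\eta$ arbitrarily small, Lemma 3 proves (a).

(b) By the reduction leading to Eq. (4.3), we may assume $\beta=\beta_H$. Take any program $\phi_0$ for $P$, with seed law $\mu$. Form a new program whose seed is a family $(U_D:D\in\mathcal P_n)$ of independent $\mu$-seeds, and which returns $\phi_0(x,U_D)$ for $x\in D$. Put

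$$k_D(u)=E\big[d(\Omega,\phi_0(\bar\Omega,u))\mid\bar\Omega\in D\big],\qquad h_D=k_D/\|k_D\|_{L^2(\mu)},$$

with $h_D=0$ if the norm vanishes or the cell has probability zero. Each $h_D$ is bounded and has mean zero.

Give $U_D$ the law $(1+\theta h_D)\mu$. For small $|\theta|$, the resulting program is $\epsilon$-close to the one with $\theta=0$. Even if an algorithm is shown every seed component that its calls use, it sees at most $c$ of them. Its Fisher information is therefore at most $c(1+O(|\theta|))$.

The target is a polynomial in $\theta$ whose derivative at zero is $H\,E\|k_D\|_{L^2(\mu)}$, where $D$ is the cell of $\bar\Omega$. The van Trees inequality, applied on arbitrarily short intervals about zero, bounds the limiting risk below by the square of this derivative. By martingale convergence and Eq. (2.3), the derivative tends to $\sigma_{\rm state}$ as $n\to\infty$. ■

**PROOF OF PROPOSITION 2:** We may assume $\pi f=0$. Then $\|P^jf\|_\infty$ and the total variation distance $\Delta_s$ between $P^s(x_0,\cdot)$ and $\pi$ decay geometrically. In Eq. (2.1) for $\sigma_{\rm state}$, and in the formula $\sigma_{\rm hist}=\sum_sE\,\mathrm{sd}_{X_s}(V_{s+1})$, replace the law of $X_s$ by $\pi$. The two quantities become

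$$\int\mathrm{sd}_x\Big(\sum_sV_{s+1}\Big)\pi(dx)\qquad\text{and}\qquad\sum_s\int\mathrm{sd}_x(V_{s+1})\,\pi(dx).$$

Each changes by at most $2\sum_s\Delta_s\|V_{s+1}\|_\infty$. This is $o(1)$ in Example 1 and $O(1)$ in Examples 2 and 3.

In Example 1, $V_{s+1}=P^{t-s-1}f$ for $s<t$, which gives (a). In Example 2, $V_{s+1}=\hat f-P^{t-s}\hat f$ for $s<t$, so both quantities equal $t\bar\sigma+O(1)$. In Example 3, $V_{s+1}=\gamma^{s+1}\sum_j\gamma^jP^jf$, and the sum tends uniformly to $\hat f$ as $\gamma\uparrow1$. Both quantities then equal $(\bar\sigma+o(1))/(1-\gamma)$. Since $\sigma_{\rm state}\le\sigma\le\sigma_{\rm hist}$, part (b) follows. ■
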